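# QUANTUM BEST-ARM IDENTIFICATION ON SHARED SCENARIOS: A FOURTH-ROOT LAW WITH NEARLY MATCHING QUERY BOUNDS FOR THE MEAN AND CVAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Portfolios and engineering designs are usually compared by evaluating all of them on the same simulated scenarios. We determine how many quantum calls to the scenario generator are needed to find an ε-optimal option among K, in the worst case and up to polylogarithmic factors. Rewards are known functions of the scenario with values in [0, 1], and only generator calls are counted. For the mean, quantum search and multivariate mean estimation both give $\sqrt K/\varepsilon$. We show that the true complexity is $\min\{K^{1/4}/\varepsilon,\,1/\varepsilon^2\}$. For conditional value-at-risk at level α the complexity has four regimes: it grows as $\sqrt K$, stays flat, grows as $K^{1/4}$, and finally meets the classical rate. The lower bounds hold even when the generator is a black-box classical program run in superposition. They also rule out a polynomial quantum speedup in the accuracy for general agnostic learning, if the cost must stay polynomial in the VC dimension.

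## 1 INTRODUCTION

A risk desk choosing among K portfolios simulates one market and values every portfolio on the resulting scenarios. This is the method of common random numbers (Nelson & Matejcik, 1995). It finds a portfolio whose conditional value-at-risk $\mathrm{CVaR}_\alpha$ is within ε of the best from $\widetilde O(1/(\alpha\varepsilon^2))$ scenarios, with only logarithmic dependence on K.

Anonymous (2026) showed that a quantum computer estimates a single CVaR with $\widetilde\Theta(1/(\sqrt\alpha\,\varepsilon))$ queries. For K arms with equal gaps, their algorithm pays a further factor K and their lower bound a factor $\sqrt K$. They single out this gap as their main open problem, and the arXiv version of their paper closes it in the worst case. Their oracle returns the reward of one arm per query. However, the applications they identify as realistic are simulators, and one run of a simulator often determines the rewards of all arms.

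How much of the quantum advantage survives when many arms share a simulator? Two methods are known for the mean. One searches over the arms (Wang et al., 2021), and the other estimates all means together (Cornelissen et al., 2022). Both cost $\widetilde O(\sqrt K/\varepsilon)$, and each is optimal for its own task. We show that selection on shared scenarios can be polynomially cheaper than either. For $K\ge2$, $\alpha\in(0,1]$ and $\varepsilon\le1/50$, its query complexity is

$$Q(K,\alpha,\varepsilon)=\widetilde\Theta\left(\min\left\{\frac{\sqrt K}{\sqrt\alpha\,\varepsilon},\ \ \frac{K^{1/4}}{\sqrt\alpha\,\varepsilon}+\frac1{\alpha\varepsilon},\ \ \frac1{\alpha\varepsilon^2}\right\}\right).\tag{1}$$

The case $\alpha=1$ is the mean.

Table 1: Worst-case quantum query complexity, omitting logarithmic factors.

| Task | Access | Queries |
|---|---|---|
| Best mean | one arm per query | $\sqrt K/\varepsilon$ (Wang et al., 2021) |
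| All means, small ε | shared | $\sqrt K/\varepsilon$ (Cornelissen et al., 2022) |
| Best mean | shared | $\min\{K^{1/4}/\varepsilon,\,1/\varepsilon^2\}$ **(this paper)** |
| Best CVaR | one arm per query | $\sqrt K/(\sqrt\alpha\,\varepsilon)$ (Anonymous, 2026) |
| Best CVaR, $K\le\alpha^{-1}$ | shared | $\sqrt K/(\sqrt\alpha\,\varepsilon)$ **(this paper)** |
| Best CVaR, $\alpha^{-1}\le K\le\alpha^{-2}$ | shared | $1/(\alpha\varepsilon)$ **(this paper)** |
| Best CVaR, $\alpha^{-2}\le K\le\alpha^{-2}\varepsilon^{-4}$ | shared | $K^{1/4}/(\sqrt\alpha\,\varepsilon)$ **(this paper)** |
| Best CVaR, $K\ge\alpha^{-2}\varepsilon^{-4}$ | shared | $1/(\alpha\varepsilon^2)$ **(this paper)** |

**Contributions.**

- A test for whether any of many bounded functions has a positive mean, with cost growing as the fourth root of their number (Lemma 1). It assumes nothing about their correlations.
- Selection algorithms for means (Theorem 2) and for CVaR (Theorem 3), with no density assumption on the rewards.
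- A lower bound matching every regime of (1) up to logarithms (Theorem 4), and its consequence for agnostic learning (Corollary 5).

All results concern queries. We make no claim about gate counts.

## 2 PRELIMINARIES

**Arms on shared scenarios.** A scenario x is drawn from an unknown distribution p on a finite set Ω. Arm $i\in[K]$ has a known reward function $R_i:\Omega\to[0,1]$. Its value is its lower-tail CVaR, which in the form of Rockafellar & Uryasev (2000) is

$$C_i=\max_t\phi_i(t),\qquad \phi_i(t)=t-\tfrac1\alpha\,\mathbb E_p(t-R_i)_+ .\tag{2}$$

The function $\phi_i$ is concave, has right derivative $1-\mathbb P(R_i\le t)/\alpha$, and is maximized at the α-quantile. Arm i is *ε-optimal* if $C_i\ge\max_jC_j-\varepsilon$.

**Quantum access model.** The scenario oracle is a unitary with

$$O|0\rangle=\psi:=\sum_x\sqrt{p(x)}\,|x\rangle|g_x\rangle ,$$

where the $|g_x\rangle$ are unknown unit vectors. A query is one use of $O$ or $O^\dagger$, possibly controlled. All other operations, including evaluations of the $R_i$, are free. One such query implements the one-arm oracle of Anonymous (2026), so their upper bounds apply here.

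We write $Q(K,\alpha,\varepsilon)$ for the number of queries needed to output an ε-optimal arm with probability 2/3, in the worst case over Ω, the rewards and the oracle. Tildes hide polylogarithmic factors in the number of arms or functions and in the inverse accuracy and tail parameters.

**Standard tools.** A *block-encoding* of an operator is a unitary containing it as a block. Every known contraction has one that uses no queries, and block-encodings can be added and multiplied. We use four results.

- **(T1)** If H is Hermitian and $H/a$ has a block-encoding using $O(1)$ queries, then $e^{iH}$ can be applied with error $e^{-L}$ using $O(a+L)$ queries (Low & Chuang, 2019; Gilyén et al., 2019).
- **(T2)** If $A/a$ has such a block-encoding and $0<\theta\le a/4$, there is a test using $O(a/\theta)$ queries that accepts a state Φ with probability $\langle\Phi,P(A^\dagger A)\Phi\rangle$. Here $0\le P\le1$, with $P\ge0.99$ on $[0,\theta^2]$ and $P\le0.01$ on $[4\theta^2,a^2]$ (Gilyén et al., 2019).
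- **(T3)** Suppose a unitary algorithm outputs a labelled value that is at least v with probability at least γ. Then $O(\gamma^{-1/2})$ calls to it and its inverse produce such an outcome with probability 0.9, without knowledge of v (van Apeldoorn et al., 2020).
- **(T4)** One CVaR can be estimated to accuracy ε with failure probability δ from $O(\log(2/\delta)/(\alpha\varepsilon^2))$ classical samples. For $\alpha\le1/4$ and $\alpha\varepsilon\le10^{-2}$, it can be estimated with $\widetilde O(\log(2/\delta)/(\sqrt\alpha\,\varepsilon))$ queries (Anonymous, 2026, Proposition 9 and Lemma 2).

## 3 A FOURTH-ROOT THRESHOLD TEST

Let $f_1,\dots,f_M:\Omega\to[-1,1]$ be known functions with unknown means $\mu_s=\mathbb E_pf_s$. Write $\mu_s^-=\max\{0,-\mu_s\}$.

### 3.1 Bets in equilibrium with a Poisson sample

Give each index s an integer *bet* $\beta_s\in\{0,\dots,B\}$. Its prior π is nonzero with probability about q. Let $n=(n_x)_{x\in\Omega}$ be a multiset of scenarios, and give the pair $(\beta,n)$ the weight

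$$\prod_s\pi(\beta_s)\prod_x\frac{(\Lambda_\beta(x)\,p(x))^{n_x}}{n_x!},\qquad \Lambda_\beta=\text{baseline}+\sum_s\beta_sf_s .\tag{3}$$

As long as $\Lambda_\beta$ is positive, this measure has three useful properties.

1. Given β, the multiset is a Poisson sample. Adding or removing a scenario costs one query.
2. Given n, the law of β does not involve p. All M bets can therefore be updated without queries.
3. Summing over n leaves the weight $\prod_s\pi(\beta_s)e^{\beta_s\mu_s}$, up to a constant. Only the means appear.

If no mean is positive, few bets are nonzero in equilibrium. With $B\approx1/h$, we can then prepare the equilibrium superposition with about $\sqrt{qM}/h$ queries. If some $\mu_s\ge h$, equilibrium requires a large bet on s, while the prepared state almost always has $\beta_s=0$. Detecting this mismatch takes about $1/(\sqrt q\,h)$ queries.

The choices $q=1/M$ and $q=1$ reproduce the costs of search and of multivariate estimation. The choice $q=M^{-1/2}$ gives $M^{1/4}/h$.

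### 3.2 The test

**Algorithm 1:** Test$(f_1,\dots,f_M;\sigma,h,\kappa)$, with $q=10^{-4}\kappa^{-1/2}$

1. Prepare the bets in superposition. Filter them so that bet b on an index with $\mu_s\le0$ gains the amplitude factor $e^{b\mu_s/2}$. Drop the indices whose filter fails.
2. Repeat step 1 on fresh registers and measure, obtaining reference bets $\beta'$. Use them to fix the baseline in (3).
3. Controlled on β, prepare a Poisson sample of intensity $\Lambda_\beta p$ in superposition.
4. Test for equilibrium using (T2). Return NO if the test accepts and YES otherwise.

**Lemma 1 (Threshold test).** *Let $0<h\le\sigma^2\le1$ and $\kappa\ge1$ be given. Suppose that $\mathbb E_pf_s^2\le\sigma^2$ for all s and that*
$$\sum_s\min\{1,(h/\mu_s^-)^2\}\le\kappa .$$
*With probability at least 2/3, Algorithm 1 returns NO if $\max_s\mu_s\le0$ and YES if $\max_s\mu_s\ge h$. It uses $\widetilde O(\sigma\kappa^{1/4}/h+1/h)$ queries.*

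Appendices A–C specify the steps and prove the lemma. One can always take $\kappa=M$. The refinement says that indices far below the threshold are nearly free, which we need for CVaR.

Step 2 is what allows arbitrary correlations. The sum $\sum_s\beta_sf_s(x)$ can be very large when the functions move together. The differences $\beta_s-\beta_s'$ are independent and symmetric, so $\sum_s(\beta_s-\beta'_s)f_s(x)$ has square-root cancellation at each x.

## 4 BANDIT ALGORITHMS

**Theorem 2 (Selecting the largest mean).** *Let $0<h\le\sigma^2\le1$ and $\kappa$ be given, and put $\mu^\star=\max_s\mu_s$. Suppose that $\mathbb E_pf_s^2\le\sigma^2$ for all s and that*
$$\sum_s\min\{1,h^2/(\mu^\star-\mu_s)^2\}\le\kappa .$$
*Then $\widetilde O(\sigma\kappa^{1/4}/h+1/h)$ queries find an index with $\mu_s\ge\mu^\star-h$, with probability at least 0.9.*

The proof bisects first on the threshold and then on the index (Appendix D). For example, suppose the best mean is unique, with gaps $\Delta_i$ and $H=\sum_{i\ne i^\star}\Delta_i^{-2}$. If $H$ and $\Delta_{\min}$ are known up to constants, exact identification takes $\widetilde O(H^{1/4}\Delta_{\min}^{-1/2})$ queries. With one arm per query the cost is $\widetilde\Theta(\sqrt H)$.

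**Theorem 3 (Selecting the best CVaR).** *For $K\ge2$, $\alpha\in(0,1]$ and $\varepsilon\le1/50$, the upper bound in (1) holds.*

By (2), the best CVaR is a maximum of means over pairs $(i,t)$. A uniform grid in t would lose a factor $\varepsilon^{-1/4}$. We instead use $\widetilde O(1/(\alpha\varepsilon))$ classical scenarios to learn where each $\phi_i$ bends, and refine the grid only there. This sample is too small to locate the maximizer. It does ensure that each arm contributes only $O(\log(1/\varepsilon))$ to κ.

## 5 LOWER BOUNDS

**Theorem 4.** *For $K\ge2$, $\alpha\in(0,1]$ and $\varepsilon\le1/50$,*

$$Q(K,\alpha,\varepsilon)=\Omega\left(\min\left\{\frac{\sqrt K}{\sqrt\alpha\,\varepsilon},\frac1{\alpha\varepsilon}\right\}+\min\left\{\frac{K^{1/4}}{\sqrt\alpha\,\varepsilon},\frac1{\alpha\varepsilon^2\log K}\right\}\right).$$

*This holds for rewards in $\{0,1\}$, even if the algorithm can query in superposition the function that maps a random seed to its scenario.*

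Since $K^{1/4}\le\sqrt K$ and $\varepsilon\le1$, this matches Theorem 3 up to logarithms and proves (1).

*Proof sketch.* All arms fail independently with probability α/2, except one hidden arm s that fails slightly less often. We record the queried scenarios in a database. The algorithm's state under hypothesis s is then close to its null state multiplied by the square root of the database's likelihood ratio. We cap this ratio at a constant, and the approximation error is governed by the number of capped arms.

One scenario raises the ratio by a factor of at most $1+O(\alpha\varepsilon)$. No arm is capped until order $1/(\alpha\varepsilon)$ queries have been made, which gives the first term. Beyond that point, T queries cap only $O(1+T^2\alpha\varepsilon^2)$ arms until T nears the classical cost, which gives the second. Appendix E has the full proof. □

The flat regime of Table 1 is therefore specific to rare losses. Safety is certified by an absence of failures, and each scenario supplies very little of that evidence.

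## 6 IMPLICATIONS AND APPLICATIONS

**Where the advantage ends.** Search over arms stops beating classical common random numbers at $K\approx1/(\alpha\varepsilon^2)$. By (1), the quantum advantage lasts until the square of this number, and in the worst case no further.

**Agnostic learning.** Access to the circuit that generates the examples gives a quadratic speedup in ε for realizable PAC learning (Salmon et al., 2024). The agnostic setting is different.

**Corollary 5.** *For each $\varepsilon\le1/100$ there is a class of $O(\varepsilon^{-4})$ Boolean hypotheses whose agnostic learning to excess error ε, proper or improper, needs $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ queries to the example generator. Hence, for any $c<2$, there is no general bound $\mathrm{poly}(d)\,\varepsilon^{-c}$ in terms of the VC dimension d.*

### 6.1 Limitations

(i) We count scenario queries only. The model suits problems where generating a scenario is the dominant cost, and we do not bound the cost of the other operations. (ii) The constants and logarithmic factors are large, and we report no experiments. (iii) The bounds in (1) are worst-case. We do not claim that the gap-dependent bound after Theorem 2 is optimal on every instance. (iv) The lower bound uses the seed that a program leaves as garbage. It does not cover oracles promised to be garbage-free.

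## 7 RELATED WORK

**Quantum bandits and estimation.** The closest results are those in Table 1. The lower bounds of Wang et al. (2021) and Anonymous (2026) use the one-arm oracle, so (1) is consistent with them. Our hard instance is a product of the two-point rewards of Anonymous (2026). Cornelissen et al. (2022) and Huggins et al. (2022) estimate many expectations together. We use their idea of applying one phase for a randomly signed sum of means. To our knowledge, nothing better than $\widetilde O(\min\{\sqrt K/\varepsilon,1/\varepsilon^2\})$ was known for selection among arbitrary bounded functions.

**Distinctness and surjectivity.** Hiding the relevant index among many partly loaded ones is the idea behind the $o(n^{3/4})$ algorithm for k-distinctness (Belovs, 2012). Bun et al. (2018) show that the exponent 3/4 is optimal as k grows. That problem concerns counts of disjoint events, whereas Lemma 1 handles correlated functions at any accuracy. The first term of Theorem 4 is a relative of the linear lower bound for surjectivity (Beame & Machmouchi, 2012).

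**Techniques.** Mixtures of linear bets go back at least to Cover (1991), and auxiliary Poisson variables appear in classical Gibbs sampling (Zhang & De Sa, 2019). Our soundness proof is a resistance estimate in the spirit of Belovs (2013). The lower bound combines the hybrid method (Bennett et al., 1997) with the compressed oracle (Zhandry, 2019; Hamoudi & Magniez, 2021). Arunachalam & de Wolf (2018) rule out agnostic speedups from copies of quantum examples, a weaker form of access than in Corollary 5.

## 8 CONCLUSION AND FUTURE WORK

Equation (1) gives the worst-case query complexity of risk-sensitive selection on shared scenarios, up to logarithms. Two questions remain open. **Gate complexity:** can the fourth root be attained with only $\widetilde O(\sqrt K/\varepsilon)$ reward evaluations in total, for the mean? **Instance optimality:** which function of the gaps replaces $K^{1/4}/\varepsilon$?

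## A POISSON STATES AND PHASES

**Conventions for Appendices A–C.** We may assume $\kappa\le M$. Put $L=\lceil C_0\ln(2M/h)\rceil$, and let $B=2^J$ be the least power of two that is at least $L/h$.

A quantity is *negligible* if its absolute value is at most $C(ML/h)^Ce^{-L/C}$ for an absolute constant C independent of $C_0$. Taking $C_0$ large makes it smaller than any fixed power of $h/(2M)$. We write $\mathrm{clip}(y,a)$ for the point of $[-a,a]$ nearest to y.

Let $\mathcal H$ be the space on which O acts. Multisets of scenarios are stored in the symmetric Fock space $\bigoplus_k\mathrm{Sym}^k\mathcal H$, truncated as described below. Let $a^\dagger(v)$ be the creation operator and $W(v)=\exp(a^\dagger(v)-a(v))$. We use two standard facts:

- The state $W(v)|\mathrm{vac}\rangle$ has a Poisson number of particles, with mean $\|v\|^2$.
- $W(u)W(v)=e^{-i\,\mathrm{Im}\langle u,v\rangle}W(u+v)$.

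For a multiset n on the support of p, let $|n\rangle$ be the unit vector with $n_x$ particles in the mode $|x\rangle|g_x\rangle$. Functions on Ω act on $\mathcal H$ by multiplication. For $G\ge0$,

$$W(\sqrt G\,\psi)|\mathrm{vac}\rangle=\sum_n\sqrt{\mathrm{Poi}_G(n)}\,|n\rangle,\qquad \mathrm{Poi}_G(n)=e^{-\mathbb E_pG}\prod_x\frac{(G(x)p(x))^{n_x}}{n_x!}.\tag{4}$$

**Lemma 6.** *Let G be a known real function with $\mathbb E_pG^2\le S^2$ and $|G|\le U$, for given $S,U\ge1$. Using $O((S+\sqrt{UL}+L)\log 2U)$ queries, with error $O(e^{-L}\log2U)$, one can (a) apply the phase $e^{i\mathbb E_pG}$, and (b) prepare the state (4) if $G\ge0$. The function G may depend on a control register.*

*Proof.* Part (b) is $W(u)$ with $u=\sqrt{|G|}\,\psi$. For (a), put $v=-i\,\mathrm{sgn}(G)u$ and apply
$$W(-u-v)W(u)W(v)=e^{i\mathbb E_pG}$$
to the vacuum.

Split Ω into $\Omega_0=\{|G|\le1\}$ and $\Omega_k=\{2^{k-1}<|G|\le2^k\}$ for $k\ge1$. The Fock space and the operators W factor over these $O(\log 2U)$ sets, so we treat one set at a time.

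On $\Omega_k$, each operator is $e^X$ with $X=a^\dagger(z\psi)-a(z\psi)$, for a known function z satisfying $|z|^2\le2|G|$. Throughout the evolutions $e^{\tau X}$, $0\le\tau\le1$, the particle number is Poisson with mean at most
$$2\mathbb E_p|G|1_{\Omega_k}\le4S^22^{-k}.$$

Let $\mathsf P$ project onto at most $N=\lceil C(S^22^{-k}+L)\rceil$ particles, and replace X by $\mathsf PX\mathsf P$. By Duhamel's formula, the error is $O(N)$ times the square root of the Poisson tail beyond N. For large C this is $O(e^{-L})$.

The map $\xi\otimes\Phi\mapsto\mathsf Pa^\dagger(\xi)\Phi$ is known and has norm at most $\sqrt N$. Hence $\mathsf PX\mathsf P$ has a block-encoding with $O(1)$ queries and normalization $O(\sqrt{2^kN})=O(S+\sqrt{UL})$. Now apply (T1). Only query-free operations depend on G, so G may be controlled. □

## B PREPARING THE BETS

**Lemma 7.** *Under the hypotheses of Lemma 1, there are known numbers $\pi(0)=1-q$ and $\pi(b)\in[q/(4B),q/B]$ for $1\le b\le B$, and an ideal procedure with the following properties.*

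1. *It acts independently on each index s. It either drops s or leaves register s in the unnormalized state $\sum_b\sqrt{\pi(b)}\,k_b(\mu_s)|b\rangle$, whose squared norm is the probability of that outcome.*
2. *We have $k_0=1$ and $k_b\ge0$. For $\mu\in[-1,0]$, the difference $k_b(\mu)-e^{b\mu/2}$ is negligible.*
3. *If β is the measured output, with zeros at dropped indices, then $\mathbb E\|\beta\|_2^2=O(L^2\sqrt\kappa/h^2)$.*
4. *The procedure can be implemented with error $10^{-3}$ using $\widetilde O(\sigma\kappa^{1/4}/h)$ queries.*

*Proof. Step 1 (windows).* For $0\le j\le J$, put $\delta_j=2^{-j}/(4(J+1))$. Let $u_j$ be the L-th power of the Dirichlet kernel of order $\lceil10/\delta_j\rceil$, scaled so that $\int_{-\pi}^\pi u_j^2=1$. It is a real trigonometric polynomial of degree $d_j=\widetilde O(2^j)$.

Outside $[-\delta_j,\delta_j]$, the kernel is at most one sixth of its peak in absolute value. On an interval of length $\Omega(\delta_j)$ it exceeds 0.9 of its peak. So the mass of $u_j^2$ outside $[-\delta_j,\delta_j]$ is negligible.

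*Step 2 (filter).* Start register s in $\sqrt{1-q}\,|0\rangle+\sqrt{q/B}\sum_{b=1}^B|b\rangle$. Write $b=\sum_{j=0}^Jb_j$, where $b_0+\dots+b_j=\min\{b,2^j\}$. Round j acts only on branches with $b_j>0$ that have not yet failed. It does the following.

1. Load $u_j$ into a work register whose basis is $e^{ity}$, $|t|\le d_j$.
2. Translate it by $\mu_s$. In this basis, translation is the phase $e^{-it\mu_s}$.
3. Multiply by $\zeta(y)=\min\{1,e^{b_j(y-\delta_j)/2}\}$ on $[-\pi,\pi)$, and project onto degree at most $d_j$.
4. Translate back, project onto $u_j$, and unload.

Each contraction is implemented with a failure flag. At the end we measure the flags and drop the indices that failed.

The success amplitude of the round is $\int\zeta(y)u_j(y-\mu_s)^2dy\in[0,1]$. For $\mu_s\le0$ it equals $c_{b,j}e^{b_j\mu_s/2}$ up to a negligible error, where

$$c_{b,j}=\int_{-\delta_j}^{\delta_j}e^{b_j(y-\delta_j)/2}u_j(y)^2\,dy .$$

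Since $\sum_jb_j\delta_j\le1/4$, the product $c_b$ of these constants over the active rounds lies in $[1/2,1]$. Put $\pi(b)=qc_b^2/B$, and let $k_b$ be the total success amplitude divided by $c_b$. This gives properties 1 and 2.

Up to a negligible term, $\mathbb E\beta_s^2\le q\min\{B,1/\mu_s^-\}^2$. Summing over s gives property 3.

*Step 3 (all indices together).* Run the M filters in parallel. The oracle is needed only for $2(J+1)$ joint phases $\exp(\pm i\sum_st_s\mu_s)$, where $t_s=0$ on inactive branches.

Consider the law of $t=(t_s)$ in the ideal state just before one of these phases. The coordinates are independent because the state is a product. They are symmetric because each active work register holds a real function. In round $j\ge1$, an active branch has already passed filters of total size $2^{j-1}$. Therefore

$$\mathbb Et_s^2\le q\,d_j^2\,e^{-2^{j-1}\mu_s^-}+\text{negligible}=\widetilde O\big(q\min\{1/h,1/\mu_s^-\}^2\big).$$

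The final bound also holds for $j=0$. By Markov's inequality, there is $Y=\widetilde O(\kappa^{1/4}/h)$ with $Y\ge1/h$ such that the branches with $\|t\|_2>Y$ have norm at most $10^{-4}/(J+1)$. On those branches we do nothing.

On the other branches we apply Lemma 6(a) to $\pm G$, where

$$G=\mathrm{clip}\Big(\sum_st_sf_s,\ \big(2L\sum_st_s^2f_s^2\big)^{1/2}\Big).$$

For each x, Hoeffding's inequality for the signs of t shows that clipping occurs with probability at most $2e^{-L}$. Its effect on the state is therefore negligible.

We may take $S=\sqrt{2L}\,\sigma Y$ and $U=\sqrt{2L}\,Y$. Since $\sigma^2Y\ge1$, the cost is $\widetilde O(\sigma Y)$. Summing the errors over the phases gives property 4. □

## C PROOF OF LEMMA 1

We analyze the ideal procedures of Lemmas 6 and 7. Implementing them changes the output probabilities by less than 0.01.

*Step 1 (intensities).* Run Lemma 7 twice and measure one output, obtaining $\beta'$. Abort if $\|\beta'\|_2^2$ exceeds 100 times the bound in property 3. This happens with probability at most 0.01.

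Let $\mathcal I$ be the set of indices kept by the other run. Write its normalized state as $\sum_\beta\sqrt{\lambda(\beta)}|\beta\rangle$, with $\beta_s=0$ outside $\mathcal I$. Define

$$G_\beta=\sum_s(\beta_s-\beta'_s)f_s,\qquad m=12\Big(\big(L\sum_s\beta_s'^2f_s^2\big)^{1/2}+LB\Big),\qquad \Lambda_\beta=m+\mathrm{clip}(G_\beta,m/2).$$

Thus $m/2\le\Lambda_\beta\le3m/2$.

*Step 2 (clipping is rare).* Fix x. Put $V=\sum_s\beta_s^2f_s(x)^2$, and define $V'$ likewise from $\beta'$. If both runs were measured, the pairs $(\beta_s,\beta_s')$ would be independent and each invariant under swapping. Hoeffding's inequality for random swaps shows that, except with probability $3e^{-L}$,

$$|G_\beta(x)|\le\sqrt{2L(V+V')},\qquad V-V'\le B\sqrt{2L(V+V')}.$$

The second inequality gives $V+V'\le4V'+2LB^2$. The first then gives $|G_\beta(x)|\le m(x)/4$.

Call β *typical* if $p\{x:|G_\beta(x)|>m(x)/4\}\le e^{-L/2}$. By two applications of Markov's inequality, the λ-mass of atypical bets is negligible, except with negligible probability over $(\beta',\mathcal I)$. Fix such an outcome.

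A *line* is obtained by varying one coordinate $\beta_s=b$ over $[0,B]$. Along it, $\partial_b\Lambda_b(x)\in\{0,f_s(x)\}$ almost everywhere. Since $B\le m/4$, on a line through a typical point clipping is confined to a set of p-measure at most $e^{-L/2}$. On such a line,

$$|\mathbb E_p\Lambda_b-\mathbb E_p\Lambda_0-b\mu_s|\le Be^{-L/2}.\tag{5}$$

*Step 3 (the state).* Apply Lemma 6(b) with $G=\Lambda_\beta$, and abbreviate $\mathrm{Poi}_{\Lambda_\beta}$ to $\mathrm{Poi}_\beta$. Here $S=\widetilde O(\sigma\kappa^{1/4}/h+1/h)$ and $U=\widetilde O(\kappa^{1/4}/h)$. Because $h\le\sigma^2$, the cost is within the claimed bound.

Put $\rho(n)=\sum_xn_x/m(x)$. Since $L/m\le1/12$, under every $\mathrm{Poi}_\beta$ we have

$$\mathbb Ee^{L\rho}=\exp\mathbb E_p\big[\Lambda_\beta(e^{L/m}-1)\big]\le e^{2L}.$$

So $\mathbb P(\rho>3)\le e^{-L}$. We project onto $\rho\le4$, at negligible loss, and work in this finite-dimensional subspace from now on. The state is

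$$\Phi=\sum_\beta\ \sum_{\rho(n)\le4}\sqrt{\lambda(\beta)\mathrm{Poi}_\beta(n)}\,|\beta\rangle|n\rangle .$$

*Step 4 (the test).* Let e range over an orthonormal basis of the garbage space. Controlled on β, define

$$A_1=\sum_{x,e}\Lambda_\beta(x)^{-1/2}\,|x,e\rangle\otimes a(|x,e\rangle)\;-\;\psi\otimes I .$$

The first term is known, and its squared norm is at most $2\max\rho\le8$. The second term takes one query. In particular $\|A_1\|\le4$.

For $s\in\mathcal I$, let $\Pi_s$ project register s onto the direction

$$\sum_b\Big(\pi(b)\prod_x\Lambda_\beta(x)^{n_x}\Big)^{1/2}|b\rangle,\qquad\beta_s=b,$$

controlled on the other bets and on the numbers $n_x$ of particles with label x. This projector does not depend on the oracle.

Set $\theta=c\sqrt q/(\sigma B)$ for a small absolute constant c. Let Π be the spectral projector of $\sum_{s\in\mathcal I}(I-\Pi_s)$ onto $[0,\theta^2]$, and define

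$$A\Xi=(A_1\Xi,\ (I-\Pi)\Xi).$$

The operator $A/4$ has a block-encoding with one query. We run (T2) on Φ, at cost $O(1/\theta)=\widetilde O(\sigma\kappa^{1/4}/h)$.

The span of the vectors $|\beta\rangle|n\rangle$ is invariant under $A^\dagger A$ and each $\Pi_s$. Put $\omega(\beta)=e^{\mathbb E_p\Lambda_\beta}\prod_{s\in\mathcal I}\pi(\beta_s)$. Write a vector in this span as

$$\Xi(\beta,n)=g(\beta,n)\sqrt{\omega(\beta)\mathrm{Poi}_\beta(n)},$$

with $g=0$ when $\rho(n)>4$. The range of $\Pi_s$ consists exactly of the vectors whose g does not depend on $\beta_s$. Let $n+x$ denote n with one more copy of x. From $\mathrm{Poi}_\beta(n+x)=\mathrm{Poi}_\beta(n)\Lambda_\beta(x)p(x)/(n_x+1)$ we obtain

$$\|\Xi\|^2=\sum_\beta\omega(\beta)\mathcal N(\beta),\qquad\|A_1\Xi\|^2=\sum_\beta\omega(\beta)\mathcal E(\beta),\tag{6}$$

where, for independent $n\sim\mathrm{Poi}_\beta$ and $x\sim p$,

$$\mathcal N(\beta)=\mathbb E|g(\beta,n)|^2,\qquad\mathcal E(\beta)=\mathbb E|g(\beta,n+x)-g(\beta,n)|^2 .$$

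*Step 5 (all means are nonpositive).* By Lemma 7, after a negligible change in Φ we have

$$g(\beta,n)\propto\exp\Big(\tfrac12\Big(\sum_s\beta_s\mu_s-\mathbb E_p\Lambda_\beta\Big)\Big)\,1\{\rho(n)\le4\}.$$

Only multisets with $\rho>3$ contribute to $\|A_1\Phi\|$, so this norm is negligible.

Fix $s\in\mathcal I$. By (5), on each line in direction s through a typical point, g is constant in $\beta_s$ up to a negligible relative error. The other lines carry negligible mass. Hence $\|(I-\Pi_s)\Phi\|$ is negligible, and so is

$$\|(I-\Pi)\Phi\|^2\le\theta^{-2}\sum_s\|(I-\Pi_s)\Phi\|^2 .$$

Thus $\|A\Phi\|/\theta$ is negligible, and the test accepts with probability at least 0.98.

*Step 6 (some $\mu_s\ge h$).* With probability at least $1-q$ we have $s\in\mathcal I$, and in that case $\lambda\{\beta_s=0\}\ge1-q$. Let $\mathsf Z$ project onto the typical bets with $\beta_s=0$. Then $\|(I-\mathsf Z)\Phi\|\le0.02$. We claim that every unit vector Ξ in the invariant span satisfies

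$$\|A\Xi\|\le2\theta\quad\Longrightarrow\quad\|\mathsf Z\Xi\|\le0.1 .\tag{7}$$

Granting this, let Ξ be the normalized projection of Φ onto the singular values below 2θ. That projection has norm $\langle\Xi,\Phi\rangle\le0.12$, so the test accepts with probability below 0.03.

To prove (7), put $\Xi'=\Pi_s\Xi$. Then

$$\|\Xi-\Xi'\|\le\|(I-\Pi_s)\Pi\Xi\|+\|(I-\Pi)\Xi\|\le3\theta,\qquad\|A_1\Xi'\|\le14\theta .$$

Fix a line in direction s whose endpoint $b=0$ is typical. On this line, the function g of $\Xi'$ depends only on n. So $\mathcal N(b)$ and $\mathcal E(b)$ make sense for real $b\in[0,B]$. Differentiating the Poisson weights gives, almost everywhere,

$$\mathcal N'(b)=\mathbb E\big[\partial_b\Lambda_b(x)\,(|g(n+x)|^2-|g(n)|^2)\big].$$

We have $|\partial_b\Lambda_b|\le|f_s|\le1$ and $\mathbb E_pf_s^2\le\sigma^2$. Cauchy–Schwarz therefore gives
$$|\mathcal N'|\le2\sigma\sqrt{\mathcal N\mathcal E}+\mathcal E .$$

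Let $\mathcal N^*=\max_b\mathcal N(b)$ and $E=\int_0^B\mathcal E(b)\,db$. Integrating yields $\mathcal N^*\le\mathcal N(B)+2\sigma\sqrt{\mathcal N^*BE}+E$, and hence

$$\mathcal N(0)\le\mathcal N^*\le2\mathcal N(B)+(4\sigma^2B+2)E .\tag{8}$$

For an integer k, a real $b\in[k-1,k]$, and $\rho(n)\le4$,

$$\mathrm{Poi}_b(n)/\mathrm{Poi}_k(n)\le e\prod_x(1+2/m(x))^{n_x}\le e^9 .$$

Multisets with $\rho>4$ contribute nothing to $\mathcal E$. Thus $E\le e^9\sum_{k=1}^B\mathcal E(k)$.

By (5), $\omega(k)\ge\frac q{8B}e^{kh}\omega(0)$ for $k\ge1$. Multiply (8) by $\omega(0)$ and sum over the lines. Using (6), $Bh\ge L$ and $\sigma^2B\ge1$, we get

$$\|\mathsf Z\Xi'\|^2\le\frac{16B}qe^{-L}+\frac{48e^9\sigma^2B^2}q\,(14\theta)^2 .$$

The first term is negligible and the second is $O(c^2)$. Also $\theta\le c$. Taking c small proves (7) and the lemma. □

## D PROOFS FOR SECTION 4

*Proof of Theorem 2.* For a set of indices, a threshold $|\tau|\le2\sigma$ and a margin $\eta\le1$, apply Lemma 1 to the functions $(f_s-\tau)/3$. Use gap $\eta/3$ and second-moment bound $\max\{\sigma^2,\eta\}$. The answer YES certifies that the largest mean in the set exceeds τ. The answer NO certifies that it is below $\tau+\eta$.

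Suppose $\tau\ge\mu^\star-\gamma$ for some $\gamma\ge\max\{h,\eta\}$. Then the sum in the hypothesis of Lemma 1 is at most

$$\sum_s\min\{1,4\gamma^2/(\mu^\star-\mu_s)^2\}\le4(\gamma/h)^2\kappa .$$

If also $\gamma/\eta=O(\log2M)$, the test costs

$$\widetilde O\Big(\kappa^{1/4}\sqrt{\frac{\sigma^2+\gamma}{\gamma h}}+\frac1h\Big)=\widetilde O\Big(\frac{\sigma\kappa^{1/4}}h+\frac1h\Big).$$

First maintain an interval $[l,l+w]$ containing $\mu^\star$, starting from $[-\sigma,\sigma]$. A test with $\tau=l+w/3$, $\eta=w/3$ and $\gamma=\max\{h,w\}$ shrinks it by a factor 2/3. Stop when $w\le h/2$.

Next maintain a set whose largest mean is at least l, starting from $[M]$. Put $\eta=h/(2\lceil\log_22M\rceil)$, and test half of the set with $\tau=l-\eta$ and $\gamma=h$. On YES, keep that half and lower l by η. On NO, keep the other half. The last remaining index has mean at least $\mu^\star-h$.

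There are $O(\log(2M/h))$ tests. Majority votes make all of them correct with probability at least 0.9. □

*Proof of Theorem 3. The outer terms.* The third term of (1) follows from (T4) and a union bound over the arms, or from Hoeffding's inequality when $\alpha=1$.

The first term matters only when $\alpha\le1/4$. Choose an arm uniformly, and estimate its CVaR to accuracy ε/2 with failure probability $c/K$, deferring all measurements. This unitary is within $O(\sqrt{c/K})$ of one that never errs. Apply (T3) with $\gamma=1/(2K)$ and c small.

*The middle term.* We find a 4ε-optimal arm when ε is a power of 1/2, which suffices after rescaling. Draw $O(\log(K/\varepsilon)/(\alpha\varepsilon))$ classical scenarios. Let ν and $\hat\nu$ denote an arm's true and empirical reward laws. By Bernstein's inequality, with probability at least 0.9,

$$\tfrac12\nu(I)-\tfrac{\alpha\varepsilon}4\le\hat\nu(I)\le\tfrac32\nu(I)+\tfrac{\alpha\varepsilon}4$$

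for every arm and every half-open interval $I\subseteq[0,2)$ with endpoints in $\varepsilon\mathbb Z$.

For each arm, start from $[0,2)$ and recursively halve every interval with $|I|>\varepsilon$ and $|I|\hat\nu(I)\ge\alpha\varepsilon$. A halved interval then has $|I|\nu(I)\ge\alpha\varepsilon/3$. A final interval has either $|I|=\varepsilon$ or $|I|\nu(I)\le3\alpha\varepsilon$.

The arm's *candidates* are the left endpoints $t\le1$ of final intervals with $\hat\nu([0,t))\le2\alpha$. For each candidate put $f_{i,t}=\alpha t-(t-R_i)_+$, whose mean is $\alpha\phi_i(t)$. There are at most $2K/\varepsilon$ such functions. We check three properties.

*Second moments.* A candidate has $\nu([0,t))\le5\alpha$. Hence $\mathbb E_pf_{i,t}^2\le\sigma^2:=\min\{1,6\alpha\}$.

*Accuracy.* Let $t^\star$ be the α-quantile, and let t be the left endpoint of the final interval I containing it. Then $\nu([0,t))\le\alpha$, so t is a candidate. On $[t,t^\star)$ the slope of $\phi_i$ is at most $\min\{1,\nu(I)/\alpha\}$. Hence $\phi_i(t)\ge C_i-3\varepsilon$.

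*Few near-optimal candidates.* Each nonzero candidate is the midpoint of a halved interval. Fix a length w. At most one halved interval of that length contains $t^\star$. Number the others outward from $t^\star$ on each side.

Each of these intervals has mass at least $\alpha\varepsilon/(3w)$. So on the k-th one, $|\phi_i'|\ge(k-1)\varepsilon/(3w)$. Its midpoint t therefore satisfies $C_i-\phi_i(t)\ge(k-1)\varepsilon/6$. By the accuracy property,

$$\mu^\star-\mathbb E_pf_{i,t}\ge\alpha\varepsilon\big((k-1)/6-3\big).$$

With $h=\alpha\varepsilon$, each arm and each length thus contribute $O(1)$ to the sum in Theorem 2.

We may therefore take $\kappa=O(K\log(1/\varepsilon))$. Theorem 2 uses $\widetilde O(K^{1/4}/(\sqrt\alpha\,\varepsilon)+1/(\alpha\varepsilon))$ queries and returns $(i,t)$ with $C_i\ge\phi_i(t)\ge\max_jC_j-4\varepsilon$. □

## E PROOFS OF THEOREM 4 AND COROLLARY 5

*Proof of Theorem 4. Instances.* Let $\Omega=\{0,1\}^K$ and $R_s(x)=x_s$. Under $p_0$, the coordinates are independent and equal 0 with probability α/2. Under $p_s$, this probability is lowered to $\alpha/2-2\alpha\varepsilon$ for coordinate s. This raises the CVaR of arm s by 2ε.

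The likelihood ratio is

$$\ell_s=p_s/p_0=1+\eta\chi_s\le1+4\alpha\varepsilon,\qquad\eta=4\varepsilon\sqrt{\alpha/(2-\alpha)}.$$

Under $p_0$, the $\chi_s$ are independent with mean 0 and variance 1, and $\chi_s\le1$.

The generator is a table of N independent draws from $p_s$, indexed by a uniform seed. One table query implements O, with the seed as garbage. For large N, arm s is the only ε-optimal arm of the table with probability at least 0.99. A correct T-query algorithm therefore outputs s with probability at least 0.66. This is the only property of the algorithm that we use.

*Recording.* Purify the table, holding each cell in the state $|\sqrt p\rangle=\sum_x\sqrt{p(x)}|x\rangle$. Add a symbol ⊥ to each cell, on which queries act trivially. For $0\le s\le K$, put

$$d_s=|\bot\rangle-|\sqrt{p_s}\rangle,\qquad S_s=I-d_sd_s^\dagger .$$

The reflection $S_s$ swaps $|\bot\rangle$ and $|\sqrt{p_s}\rangle$. Conjugate every cell by it. The table register, now called the database D, starts with ⊥ in every cell.

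The run now consists of 2T *steps*, each applying $S_s$ to the cell named by the algorithm's index register. The unitaries between steps do not depend on s and commute with every function of D. At most 2T cells differ from ⊥. Let $\Psi^s$ denote the state under $p_s$.

*Comparison with the null run.* Let $\mathcal L_s(D)$ be the product of $\ell_s(x)$ over the entries $x\ne\bot$ of D. Define

$$F_s(D)=\sqrt{\min\{\mathcal L_s(D),6/5\}} .$$

Initially $\Psi^s=F_s\Psi^0$. Let $e_s=\|\Psi^s-F_s\Psi^0\|$ at the end, and let $E_s$ project onto the output s. Then

$$\sqrt{0.66}\le\sqrt{6/5}\,\|E_s\Psi^0\|+e_s .$$

The average of $\|E_s\Psi^0\|$ over s is at most $K^{-1/2}\le2^{-1/2}$. So the average of $e_s$ is at least 0.03.

*One step.* A step increases $\|\Psi^s-F_s\Psi^0\|$ by at most $\|(S_sF_s-F_sS_0)\Psi^0\|$. This operator is block diagonal in the algorithm's basis state and the contents $D'$ of the other cells. On each block it equals

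$$(F_sd_0)d_0^\dagger-d_s(F_sd_s)^\dagger .$$

Call s *capped* in a block if $(1+4\alpha\varepsilon)\mathcal L_s(D')>6/5$.

If s is not capped, then $F_s$ acts on the cell as $\sqrt{\mathcal L_s(D')}\,\mathrm{diag}(1,\sqrt{\ell_s})$. The block is then

$$\eta\sqrt{\mathcal L_s(D')}\;d_s\,(\chi_s\sqrt{p_0})^\dagger .$$

The vectors $\chi_s\sqrt{p_0}$ are orthonormal. By Bessel's inequality, on any unit vector the squared errors of all uncapped arms sum to $O(\eta^2)$.

If s is capped, then $F_s$ acts as $F_s(D')\,\mathrm{diag}(1,z)$ with $|z-1|\le\eta|\chi_s|$. So $F_sd_0$ and $F_sd_s$ are within $O(\eta)$ of $F_s(D')d_0$ and $F_s(D')d_s$ respectively. Since $\|d_s-d_0\|\le\eta$, the block has norm $O(\eta)$.

Let $\bar r$ be the maximum, over the steps, of the expected number of capped arms when $\Psi^0$ is measured. Sum over blocks and steps, and apply Cauchy–Schwarz over s. This gives

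$$T\eta\sqrt{1+\bar r}\ge c\sqrt K\tag{9}$$

for an absolute constant $c>0$. Since $\bar r\le K$, we have in particular $T\eta=\Omega(1)$.

*The first term.* If $(1+4\alpha\varepsilon)^{2T+1}\le6/5$, then $\bar r=0$, and (9) gives $T=\Omega(\sqrt K/\eta)$. Otherwise $T=\Omega(1/(\alpha\varepsilon))$.

*The second term.* Since $\varepsilon\le1/50$, a capped arm has $\mathcal L_s(D')>1.2/1.08>e^{1/10}$. Hence $\sum_{x\in D'}\chi_s(x)\ge1/(10\eta)$.

For a set $\mathcal A$ of r arms, put

$$Y_{\mathcal A}=\Big(r^{-1/2}\sum_{s\in\mathcal A}\chi_s\Big)_+ .$$

If all arms in $\mathcal A$ are capped, then $\sum_{x\in D}Y_{\mathcal A}(x)\ge\sqrt r/(10\eta)$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb E_{p_0}e^{Y_{\mathcal A}}\le1+e$.

Let Γ be multiplication by $\exp(\frac12\sum_{x\in D}Y_{\mathcal A}(x))$. On a single cell,

$$\|\Gamma S_0\Gamma^{-1}\|\le1+\|\Gamma d_0\|\,\|\Gamma^{-1}d_0\|\le1+\sqrt{2(2+e)}<e^{3/2}.$$

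Hence $\|\Gamma\Psi^0\|^2\le e^{6T}$ at every step. By Markov's inequality and a union bound over $\mathcal A$,

$$\mathbb P(\text{at least }r\text{ arms are capped})\le K^r\exp\big(6T-\sqrt r/(10\eta)\big).$$

Take $r=\lceil(120T\eta)^2\rceil$, which is $O(T^2\eta^2)$ because $T\eta=\Omega(1)$. There are two cases.

- If $\sqrt r>1/(40\eta\ln K)$, then $T=\Omega(1/(\eta^2\ln K))$.
- Otherwise the probability above is at most $K^{-r}\le1/K$, so $\bar r\le r+1$. Then (9) gives $T^2\eta^2=\Omega(\sqrt K)$, that is, $T=\Omega(K^{1/4}/\eta)$.

Since $\eta=\Theta(\sqrt\alpha\,\varepsilon)$, the theorem follows. □

*Proof of Corollary 5.* Use the instances above with $\alpha=1$, accuracy parameter 2ε, and $K=\lceil\varepsilon^{-4}\rceil$. Draw an independent uniform label $y\in\{\pm1\}$, and form the example $z_j=y(2x_j-1)$. The hypotheses are the coordinate functions $z\mapsto z_j$.

Under $p_s$, the vector z is uniform and $\mathbb E[y\mid z]=8\varepsilon z_s$. A predictor g therefore has error $\frac12-4\varepsilon\,\mathbb E[g(z)z_s]$. As $N\to\infty$, the table's law converges to $p_s$, so excess error at most ε forces $\mathbb E[g(z)z_s]\ge3/4-o(1)$. By Parseval's identity, at most one coordinate has correlation this large.

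The learner thus identifies s, and the preceding proof gives $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ queries. The class has VC dimension at most $\log_2K=O(\log(1/\varepsilon))$, which gives the last assertion. □
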